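# Must Old Models Be Retired? Worst-Case Model Collapse in Linear Regression with Accumulating Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerstgrasser et al. (2024) proved that when real and synthetic data accumulate, repeated least squares fitting loses at most a factor $\pi^2/6$ in test error. In their loop, the newest model writes every synthetic label. We ask whether the guarantee survives when older models keep writing labels. In the worst case it does not, although the model is well specified, no data are deleted, and the schedule of covariates and labeling models is fixed before any label is seen.

If the real design matrix is reused in every generation, some schedule makes the error diverge polynomially, unless the rows lie on just $d$ lines through the origin, where $d$ is the dimension. If the covariates may change, but each batch's Gram matrix is dominated by the real one, the worst-case error after $n$ generations has exact order $n^{d-1}$ for fixed $d\ge2$. Keeping only the last $L$ models then restores a finite bound, of order $L^{d-1}$ up to a squared logarithm. Finally, if $d\ge 2$, only the last two models write labels, and the pooled Gram matrix grows by at most a factor $q$ per generation, collapse is possible exactly when $q\ge(3+\sqrt5)/2$.

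## 1 Introduction

Generative models are trained on web data and add their outputs to the web. Repeating this loop can degrade later models, an effect known as *model collapse* (Shumailov et al., 2023). Linear regression gives a precise account of it. Let $R_n$ be the test error of the $n$th model divided by that of the first. If each synthetic dataset *replaces* the previous one, then $R_n=n$ (Dohmatob et al., 2024). If the datasets *accumulate*, then $R_n=\sum_{i\le n}i^{-2}<\pi^2/6$ (Gerstgrasser et al., 2024).

Accumulation is a natural assumption because old data stay on the internet. Old models stay in use too. Released weights remain available, and applications upgrade at different times, so different generations answer different kinds of prompts. The $\pi^2/6$ theorem assumes that a model stops producing data as soon as its successor is trained. So do its extensions to exponential families (Dey and Donoho, 2024) and regular likelihood models (Barzilai and Shamir, 2025).

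We determine how far this assumption can be relaxed. We keep the linear model, the noise and the least squares learner, and we allow each synthetic label to come from an earlier generation. The table summarizes the results for fixed $d\ge2$. Here $X$ is the real design matrix, and $c,\gamma>0$ depend on $X$ and the test distribution.

| Synthetic covariates | Models writing labels | Worst-case $R_n$ |
|---|---|---|
| $X$ reused | newest (prior work) | below $\pi^2/6$ |
| $X$ reused, rows not covered by $d$ lines | any | between $cn^\gamma$ and $1+n/4$ |
| batch Gram matrix $\preceq X^\top X$ | any | $\Theta(n^{d-1})$ |
| batch Gram matrix $\preceq X^\top X$ | last $L$, with $2\le L\le n$ | $\Omega(L^{d-1})$ and $O(L^{d-1}\log^2L)$ |
| pooled Gram matrix grows by a factor $\le q$ | last two | bounded iff $q<(3+\sqrt5)/2$ |

For $d\ge3$, the third row grows faster than the rate $n$ of the standard replace setting. Barzilai and Shamir (2025) obtained collapse under accumulation using specially constructed irregular families. Our examples use ordinary Gaussian linear regression, the model for which the $\pi^2/6$ guarantee was proved.

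## 2 Old Models Can Cause Model Collapse Even When Data Accumulate

### 2.1 Notation and Preliminaries

**Real Data.** The design $X_1=X\in\mathbb R^{T\times d}$ has full column rank. Its labels are $Xw^*+E_1$, with $E_1\sim\mathcal N(0,\sigma^2I_T)$ and $\sigma>0$.

**Synthetic Data.** A *schedule* specifies, for each generation $n\ge2$, a matrix $X_n$ with rows $x_{n,i}$, and a *labeler* $\tau(n,i)\in\{1,\dots,n-1\}$ for each row. The label of that row is
$$y_{n,i}=x_{n,i}\cdot\hat w_{\tau(n,i)}+\epsilon_{n,i},$$
with fresh independent noise $\epsilon_{n,i}\sim\mathcal N(0,\sigma^2)$. The model $\hat w_n$ is the least squares fit to all data from generations $1,\dots,n$. We write $S_n=\sum_{m\le n}X_m^\top X_m$ for the pooled Gram matrix.

A schedule may depend on $X$, but not on $w^*$ or on any noise. It has *lag at most $L$* if $\tau(n,i)\ge n-L$ for all $n,i$. The setting of Gerstgrasser et al. is $X_n=X$ and $L=1$.

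**Test Error.** Fix a positive definite test covariance $\Sigma$. All expectations are conditional on $X$. Put
$$E_{\rm test}(\hat w)=\mathbb E\|\hat w-w^*\|_\Sigma^2,\qquad R_n=\frac{E_{\rm test}(\hat w_n)}{E_{\rm test}(\hat w_1)}.$$
As in their theoretical analysis, *model collapse* means $R_n\to\infty$. Proofs are in Appendix B.

### 2.2 Which Reused Designs Can Collapse

We first change only the labelers. Throughout, a line means a line through the origin.

**Theorem 1.** *Suppose $X_n=X$ for all $n$.*

*(a) If the rows of $X$ lie on $d$ lines, every schedule has $R_n\le\pi^2/6$. The same bound holds for any $X$ if each generation uses a single labeler.*

*(b) If the rows do not lie on $d$ lines, there are a schedule and constants $c,\gamma>0$ and $\rho<\infty$, depending on $X$ and $\Sigma$, such that $\tau(n,i)\ge n/\rho$ always and*
$$R_n\ge c\,n^\gamma\qquad\text{for all }n.$$

*(c) For any $X$, every schedule has $R_n\le1+n/4$. If $\tau(n,i)+1\ge n/\rho$ always, for some $1\le\rho<e$, then*
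$$R_n\le1+\frac{\pi^2/6-1}{(1-\ln\rho)^2}.$$

A design with independent nondegenerate Gaussian rows and $T>d\ge2$ falls under (b) almost surely. By (b) and (c), the lag needed for collapse is linear in $n$. Taking $\rho=1$ in (c) recovers $\pi^2/6$.

The reason for (b) is that a least squares prediction combines labels with weights of both signs. Suppose the positively weighted rows are labeled by models that predict high values there, and the negatively weighted rows by models that predict low values. The new prediction can then leave the range of all earlier predictions, and the wider range can be used again.

### 2.3 The Worst-Case Test Error When Covariates Change

Call a schedule *bounded* if every $X_n$ has $T$ rows and $X_n^\top X_n\preceq X^\top X$. No synthetic batch then outweighs the real batch in any direction. Changing the covariates is harmless by itself: for $L=1$, a standard telescoping argument gives $R_n\le2$ (Appendix B.1).

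**Theorem 2.** *Let $d\ge2$. Let $R^*(n,L)$ be the supremum of $R_n$ over bounded schedules of lag at most $L$, where $1\le L\le\infty$. Then*
$$\frac1{4d}\left(\frac{\min\{n,L\}}{64d}\right)^{d-1}\le R^*(n,L)\le1+6\,n^{d-1}.\tag{1}$$
*For finite $L$ and all $n$,*
$$R^*(n,L)\le1+28\,e^d\,(L+1)^{d-1}\bigl(2+\log_2(L+1)\bigr)^2.\tag{2}$$
*Moreover, for every positive function $\omega(n)\to\infty$, there is one bounded schedule, of unbounded lag, for which $R_n\to\infty$ and $R_n\ge n^{d-1}/\omega(n)$ infinitely often. The lower bounds use a single labeler in each generation.*

The exponent comes from confounding. Suppose two models differ by $\delta$ in their first coefficient. One labels covariates $(1,\eta)$ and the other labels covariates $(1,-\eta)$. Least squares does not know who wrote each label, so it attributes the disagreement to the second feature, with a slope of order $\delta/\eta$. After order $n$ batches, this evidence competes with the real data even when $\eta\approx n^{-1/2}$. The disagreement has moved to a new coordinate and grown by a factor of order $\sqrt n$. This can be done $d-1$ times, and the upper bound in (1) shows that no bounded schedule achieves a larger order.

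### 2.4 Two Models Suffice When Data Grow Geometrically

Gerstgrasser et al. motivate accumulation by the growth of training sets across model generations, and they ask about other schedules for the amount of synthetic data. Under geometric growth, one extra model in circulation can be enough for collapse.

**Theorem 3.** *Fix $q>1$ and put $\kappa=(q-1)/\sqrt q$. Consider schedules of lag at most $2$, with arbitrary batch sizes, such that $S_n\preceq qS_{n-1}$ for all $n\ge2$. Every such schedule satisfies*
$$R_n\le1+\Bigl(\sum_{k=0}^{n-2}\kappa^k\Bigr)^2.$$
*If $d\ge2$, then for each $n\ge3$ one of them satisfies*
$$R_n\ge1+\frac{(1-1/q)^3}{4d}\sum_{k=0}^{n-3}\kappa^{2k}.$$
*In particular, $R_n\le1+(1-\kappa)^{-2}$ in every dimension when $q<(3+\sqrt5)/2$. When $q\ge(3+\sqrt5)/2$ and $d\ge2$, a single such schedule has $R_n\to\infty$.*

To see where the threshold comes from, let the second-newest model label everything. Each generation undoes a fraction $1-1/q$ of the previous update, while the standard error of the fit shrinks by $q^{-1/2}$. Measured in standard errors, the disagreement between consecutive models is multiplied by $\kappa$. Confounding then moves this disagreement to a feature that has received little data.

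## 3 Discussion

In linear regression, the protection given by accumulating data depends on which models produce the data. Our upper bounds give retirement rules that restore it in each of the three regimes, and our examples show that some such rule is necessary. Appendix A compares these results with earlier work.

The examples are worst-case schedules. We do not claim that typical deployments follow them, and we report no experiments. The upper bounds do not cover schedules that react to the labels. We have not determined the best exponent in Theorem 1(b), the best dependence of the constants on $d$, or whether the logarithm in (2) can be removed.

## Appendix A: Prior and Related Work

**Guarantees Under Accumulation.** Our framework is that of Dohmatob et al. (2024) and Gerstgrasser et al. (2024). Dey and Donoho (2024) extend the constant $\pi^2/6$ to exponential families in the large-sample limit. Barzilai and Shamir (2025) prove finite-sample guarantees for regular maximum likelihood. Kanabar and Gastpar (2025), Amin et al. (2026), Hardt (2026) and Turgeman and Tirer (2026) analyze pools that also receive fresh real data. Keeping an old model's *outputs* in the pool, as these works do, differs from letting that model write *new* labels on selected covariates. Our examples rely on the latter.

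**Collapse Under Accumulation.** The closest negative results are those of Barzilai and Shamir (2025). In their examples the newest model produces all new data, and the family violates the regularity conditions of their positive theorem. In ours the family is regular, and collapse is caused by the schedule.

**Several Interacting Models.** Vu et al. (2025) study linear models with different feature matrices, each trained on real data and the latest round of everyone's outputs. They prove convergence under a spectral radius condition. Wu et al. (2026) characterize collapse by a model's position in an interaction graph. Here there is one lineage and one pool, and models differ only in age. To our knowledge, the characterization, rates and threshold in Theorems 1–3 are new.

**Borrowed Ideas.** Choosing delays according to the signs of a matrix, so that its entrywise absolute value governs stability, goes back to Chazan and Miranker (1969). The failure of least squares to be nonexpansive in the maximum norm is a known source of divergence in fitted value iteration (Gordon, 1995). Theorem 1(b) adapts these ideas to a pool that never forgets. Determinant potentials are standard in sequential regression (Lai and Wei, 1982; Azoury and Warmuth, 2001). For Theorem 2 we develop a version that tracks pairs of circulating models and whose eigenvalue factors are capped by the lag.

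## Appendix B: Proofs

### B.1 Reduction to Deterministic Responses

An invertible linear change of features preserves $R_n$ and all our hypotheses. After such a change and a rescaling, we may assume
$$X^\top X=I,\qquad\sigma=1,\qquad\Sigma\text{ is diagonal},\qquad\operatorname{tr}\Sigma=1,\qquad\Sigma_{dd}\ge1/d.$$
Then $E_{\rm test}(\hat w_1)=1$. Put $z_n=\hat w_n-\hat w_1$. The normal equations give $z_1=0$ and
$$S_nz_n=S_{n-1}z_{n-1}+\sum_ix_{n,i}\bigl(x_{n,i}\cdot z_{\tau(n,i)}+\epsilon_{n,i}\bigr).\tag{3}$$
Thus $z_n=J_n\epsilon$ for a deterministic matrix $J_n$, where $\epsilon$ lists the synthetic noise. Since $\epsilon$ is independent of $\hat w_1$,
$$R_n=1+\operatorname{tr}(\Sigma J_nJ_n^\top).$$

A *response* is the solution of (3) for a deterministic input $\epsilon$ with $\|\epsilon\|=1$. We write $z[j]$ for the $j$th coordinate of $z$, and use three facts.

- **Upper bound.** If every response has $\|z_n\|^2\le B$, then $J_nJ_n^\top\preceq BI$, so $R_n\le1+B$.
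- **Lower bound.** Any response gives $R_n\ge1+z_n^\top\Sigma z_n\ge1+z_n[d]^2/d$.
- **Freezing.** If the input vanishes after generation $m$ and all later labelers are at least $m$, then $z_n=z_m$ for all $n\ge m$. This follows from (3) by induction.

Let $r_m$ be the vector with entries $\epsilon_{m,i}+x_{m,i}\cdot(z_{\tau(m,i)}-z_{m-1})$. Then $z_m-z_{m-1}=S_m^{-1}X_m^\top r_m$. With $Q_m=S_{m-1}^{-1}-S_m^{-1}$, we have
$$Q_m-S_m^{-1}X_m^\top X_mS_m^{-1}=Q_mS_{m-1}Q_m\succeq0,\qquad\sum_{m\ge2}Q_m\preceq I.$$
Cauchy–Schwarz therefore gives
$$\|z_n\|^2\le\sum_{m=2}^n\|r_m\|^2.\tag{4}$$
When $L=1$, the right side is at most $1$ for every response, so $R_n\le2$.

### B.2 Proof of Theorem 1

Here $S_n=nI$. Write $x_i$ for the rows of $X$, and $E_n$ for the noise vector of generation $n$.

**Part (a).** If the rows lie on $d$ lines, then $\sum_ix_ix_i^\top=I$ forces the lines to be orthogonal. Use them as axes. In this case, and also when each generation has a single labeler, every coordinate of (3) has the form
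$$z_n[j]=\Bigl(1-\frac1n\Bigr)z_{n-1}[j]+\frac1n\sum_{m<n}a_{n,m,j}\,z_m[j]+\frac{\xi_{n,j}}n.$$
The weights $a_{n,m,j}$ are nonnegative and sum to one over $m$. The variables $\xi_{n,j}=(X^\top E_n)[j]$ are independent standard normals. The coefficient of $\xi_{k,j}$ is $0$ before generation $k$ and $1/k$ at generation $k$. By convexity it stays in $[0,1/k]$ afterwards. Hence $J_nJ_n^\top\preceq(\pi^2/6-1)I$.

**Part (b).** Let $H=XX^\top$, an orthogonal projection, and let $|H|$ be its entrywise absolute value.

*Step 1: the top eigenvalue $\lambda$ of $|H|$ exceeds $1$.* Split $H$ into irreducible diagonal blocks. Each block is an orthogonal projection and is the Gram matrix of its rows. The ranks sum to $d$. If all ranks were at most one, the rows would lie on $d$ lines. So some block $H'$ has rank at least two, and its range contains a vector $v\ne0$ with a zero entry. Now
$$|v|^\top|H'|\,|v|\ge v^\top H'v=\|v\|^2.$$
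If $\lambda\le1$, then $|v|$ is a top eigenvector of the irreducible nonnegative matrix $|H'|$. By Perron–Frobenius such a vector has no zero entry, a contradiction.

Fix $p\ge0$, with entries summing to one, such that $|H|p=\lambda p$. Choose an integer $M\ge2$ so that $\mu=1-1/M$ satisfies $\theta:=\mu^2\lambda>1$. Put $\Lambda=M^{2T}$.

*Step 2: one round of amplification.* For a response, put $f_n=Xz_n$. In generations where the input vanishes,
$$nf_n=(n-1)f_{n-1}+Hy,\qquad y[i]=f_{\tau(n,i)}[i].$$
Holding the labelers fixed during generations $N+1,\dots,MN$ thus gives $f_{MN}=(1-\mu)f_N+\mu Hy$.

For a finite set $V$ of generations already constructed, define its width vector by
$$h_V[i]=\max_{m\in V}f_m[i]-\min_{m\in V}f_m[i].$$
Fix a row $j$. Form $y^+$ by assigning to each row $i$ a labeler $m\in V$ that maximizes $H_{ji}f_m[i]$. Form $y^-$ by minimizing instead. The numbers $t^\pm=(Hy^\pm)[j]$ satisfy $t^+-t^-=(|H|h_V)[j]$.

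Let $N$ be the current generation. At least one of $f_N[j]\ge t^-$ and $f_N[j]\le t^+$ holds. In the first case, use $y^+$ until generation $MN$, then $y^-$ until generation $M^2N$. This gives
$$f_{MN}[j]-f_{M^2N}[j]=\mu\bigl(f_{MN}[j]-t^-\bigr)\ge\mu^2(t^+-t^-).$$
In the second case, the opposite order gives the same bound on the absolute difference.

A *round* does this for $j=1,\dots,T$ in turn, always with labelers from $V$. It multiplies the generation number by $\Lambda$. The set $V'$ of its $2T$ endpoints satisfies $h_{V'}\ge\mu^2|H|h_V$ entrywise, so
$$p\cdot h_{V'}\ge\theta\,p\cdot h_V.$$

*Step 3: one stage.* Suppose the schedule is built through generation $m-1$, where $m\ge2$. Let model $m-1$ label generation $m$. Consider the input supported on that generation with $E_m=e_i$, for a fixed $i$ with $p[i]>0$. The set $V=\{m-1,m\}$ has $p\cdot h_V=c_0/m$, where $c_0=\lambda p[i]$.

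Run $r$ rounds, where $r\ge1$ is minimal with $c_0\theta^r\ge2m^2$. Some width is now at least $2m$. Hence some endpoint $m'$ of the last round has $\|z_{m'}\|=\|f_{m'}\|\ge m$. End the stage at $m'$, discarding the later part of the schedule.

Since $r=O(\log m)$ and $m'\le m\Lambda^r$, we have $m'+1\le m^K$ for a constant $K$. Every labeler in the stage is at least $m-1$. Every labeler in generation $n$ is also at least $n/\Lambda^2$.

*Step 4: concatenation.* Run stages back to back, starting at generations $2=m_1<m_2<\cdots$. Then $m_{k+1}\le m_k^K$. By freezing, the response built in stage $k$ has norm at least $m_k$ at all later times. For $m_{k+1}\le n<m_{k+2}$, it follows that
$$R_n\ge\lambda_{\min}(\Sigma)\,m_k^2\ge\lambda_{\min}(\Sigma)\,n^{2/K^2}.$$
Decreasing the constant covers $n<m_2$.

**Part (c).** Write $\Delta_n=z_n-z_{n-1}$. Equation (3) becomes
$$n\Delta_n=X^\top E_n-\sum_{2\le m<n}B_{n,m}\Delta_m,\qquad B_{n,m}=\sum_{i:\,\tau(n,i)<m}x_ix_i^\top,$$
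where $0\preceq B_{n,m}\preceq I$. Splitting $J_n$ into blocks $J_{n,k}$ by input generation gives $R_n\le1+\sum_{k=2}^n\|J_{n,k}\|_{\rm op}^2$. So consider a unit input supported on generation $k$, and put $\ell_n=\sum_{m\le n}\|\Delta_m\|$. Then $\|z_n\|\le\ell_n$ and $\ell_k\le1/k$.

Under the lag condition, $B_{n,m}=0$ unless $n\le\rho m$. Since $\sum_{m<n\le\rho m}1/n\le\ln\rho$, summing the recursion gives $\ell_N\le1/k+\ell_N\ln\rho$ for every $N$. Thus $\|J_{N,k}\|_{\rm op}\le1/(k(1-\ln\rho))$, which proves the second claim.

For an arbitrary schedule, $\|B_{n,m}-I/2\|_{\rm op}\le1/2$. For $n>k$, this gives $\|n\Delta_n+z_{n-1}/2\|\le\ell_{n-1}/2$. Squaring, with $\delta=\|\Delta_n\|$, yields
$$2\Delta_n\cdot z_{n-1}\le\frac{\ell_{n-1}^2}{2n}-2n\delta^2.$$
The potential $\Phi_n=\ell_n^2+\|z_n\|^2$ therefore satisfies
$$\Phi_n-\Phi_{n-1}\le2\ell_{n-1}\delta-2(n-1)\delta^2+\frac{\ell_{n-1}^2}{2n}\le\frac{\Phi_{n-1}}{n-1}.$$
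Hence $2\|z_n\|^2\le\Phi_n\le(n/k)\Phi_k\le2n/k^3$. Finally, $\sum_{k\ge2}k^{-3}<1/4$. ∎

### B.3 Proof of the Lower Bounds in Theorem 2

**Lemma 4 (transfer).** *Suppose $S_m=\operatorname{diag}(s_1,\dots,s_d)$ and the input vanishes after generation $m$. Suppose some $m'<m$ has $|z_{m'}[i]-z_m[i]|\ge\delta$. Let $j\ne i$ and $a>0$. Using at most $a+s_j+2$ further bounded batches, each labeled by model $m$ or model $m'$, one can reach a generation $m''$ with*
$$S_{m''}=S_m+a\,e_ie_i^\top+s_j\,e_je_j^\top,\qquad\bigl(z_{m''}[j]-z_m[j]\bigr)^2\ge\frac{a}{16s_j}\,\delta^2.$$

*Proof.* Consider the two vectors $\sqrt{a/2}\,e_i\pm\sqrt{s_j/2}\,e_j$. One of them, call it $x$, satisfies $|x\cdot(z_{m'}-z_m)|\ge\delta\sqrt{a/2}$. Call the other $\bar x$, and let $N=\lceil(a+s_j)/2\rceil$.

Add $N$ batches labeled by model $m'$, each consisting of $T$ copies of $x/\sqrt{NT}$. Then add $N$ such batches made from $\bar x$ and labeled by model $m$. Each batch has Gram matrix at most $I$. The off-diagonal terms cancel, giving the stated $S_{m''}$. By (3),
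$$S_{m''}(z_{m''}-z_m)=xx^\top(z_{m'}-z_m).$$
Coordinate $j$ gives $2s_j\,|z_{m''}[j]-z_m[j]|\ge\delta\sqrt{as_j}/2$. ∎

Start from any schedule through generation $m-1$ with $S_{m-1}$ diagonal. In generation $m$, use design $X$, labeler $m-1$, and the unit input $E_m=Xe_1$, with all other inputs zero. Writing $S_m=\operatorname{diag}(s_1,\dots,s_d)$, we have $z_{m-1}=0$ and $z_m=e_1/s_1$.

Apply Lemma 4 along $1\to2\to\cdots\to d$, with the same $a$ each time. The pair of models produced by one transfer serves as the input pair for the next. Entry $s_j$ is unchanged until $j$ is the target, and coordinate $d$ of the response is zero until the last transfer. The chain therefore ends at a generation $n'$ with
$$n'\le m+\sum_{j=2}^d(a+s_j+2),\qquad z_{n'}[d]^2\ge\frac1{s_1^2}\prod_{j=2}^d\frac a{16s_j}.\tag{5}$$

For (1), let $N=\min\{n,L\}$. If $N<8d$, the lower bound follows from $R_n\ge1$. Otherwise take $m=2$, so that every $s_j=2$, and take $a=N/(2d)$. Then $n'\le2+(d-1)(a+4)\le N$, so the lag constraint holds. Also
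$$z_{n'}[d]^2\ge\tfrac14\bigl(N/(64d)\bigr)^{d-1}.$$
Continue with design $X$ and the newest labeler. Freezing gives the lower bound in (1).

For a single infinite schedule, concatenate chains. Each leaves the Gram matrix diagonal. Given the earlier chains, (5) shows that the next one has $z_{n'}[d]^2\ge c\,(n')^{d-1}$ for all large $a$, with $c>0$ independent of $a$. Also $n'\to\infty$ as $a\to\infty$. In chain $k$, choose $a$ so large that
$$z_{n'}[d]^2/d\ge\max\{k,\ (n')^{d-1}/\omega(n')\}.$$
Later chains use only labelers at least $n'$, so this response freezes. Hence $R_n\ge k$ for all $n\ge n'$. ∎

### B.4 Proof of the Upper Bounds in Theorem 2

Fix a response through generation $n$. List the synthetic rows in order as $x_1,x_2,\dots$, with inputs $\epsilon_t$. We fit a model after every row. Put
$$A_t=I+\sum_{s\le t}x_sx_s^\top,\qquad P_t=A_t^{-1},\qquad v_t=P_t\sum_{s\le t}x_sy_s,\qquad y_t=x_t\cdot v_{\tau_t}+\epsilon_t.$$
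Here $\tau_t<t$ is the number of synthetic rows on which the labeler of row $t$ was trained. At the end of generation $m$, we have $v_t=z_m$.

For a row $t$ in generation $m$, let $b_t$ be the number of synthetic rows in generations up to $m-L$. Put $b_0=0$. Then $b_t$ is nondecreasing and $b_t\le\tau_t$. If $L=\infty$, then $b_t=0$. If $L$ is finite, then
$$A_t\preceq A_{b_t}+LI.\tag{6}$$
Define
$$h_t=x_t^\top P_{t-1}x_t,\qquad g_t=x_t^\top P_{t-1}(A_{t-1}-A_{b_t})P_{t-1}x_t,\qquad G_t=\prod_{s\le t}(1+g_s).$$
We have $0\le g_t\le h_t$ and $\prod_{s\le t}(1+h_s)=\det A_t$.

To measure disagreement between models, define, for $j\le i\le t$,
$$D_t(j,i)=\sum_{s=j+1}^i(y_s-x_s\cdot v_j)^2+\sum_{s=i+1}^t\bigl(x_s\cdot(v_i-v_j)\bigr)^2,$$
and let $D_t=\max_{b_t\le j\le i\le t}D_t(j,i)$.

**Lemma 5 (disagreement).** *For every $t$, we have $D_t\le6G_t$ and $\sum_{s\le t}(y_s-x_s\cdot v_{s-1})^2\le7G_t$.*

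*Proof.* The normal equations give
$$A_t(v_i-v_j)=\sum_{s=j+1}^ix_s\,(y_s-x_s\cdot v_j)+\sum_{s=i+1}^tx_s\,\bigl(x_s\cdot(v_i-v_j)\bigr).$$
The squared coefficients on the right sum to $D_t(j,i)$. Use this identity at time $t-1$, multiply by $x_t^\top P_{t-1}$, and apply Cauchy–Schwarz. Since $b_t\ge b_{t-1}$, we obtain
$$\bigl(x_t\cdot(v_i-v_j)\bigr)^2\le g_tD_{t-1}\qquad\text{for all }i,j\in[b_t,t-1].\tag{7}$$

For $b_t\le j\le i<t$, the definition gives
$$D_t(j,i)=D_{t-1}(j,i)+\bigl(x_t\cdot(v_i-v_j)\bigr)^2,$$
$$D_t(j,t)=D_{t-1}(j,t-1)+\bigl(\epsilon_t+x_t\cdot(v_{\tau_t}-v_j)\bigr)^2.$$
Also $D_t(t,t)=0$. By (7),
$$D_t\le D_{t-1}+\bigl(|\epsilon_t|+\sqrt{g_tD_{t-1}}\bigr)^2.$$

Let $Y=\max_t\sqrt{D_t/G_t}$, a maximum over finitely many rows. Divide the last inequality by $G_t\ge1$, and use $g_tG_{t-1}/G_t^2\le G_{t-1}^{-1}-G_t^{-1}$:
$$\frac{D_t}{G_t}\le\frac{D_{t-1}}{G_{t-1}}+2Y|\epsilon_t|\sqrt{G_{t-1}^{-1}-G_t^{-1}}+\epsilon_t^2.$$
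Summing and applying Cauchy–Schwarz gives $Y^2\le2Y+1$. Hence $Y^2\le(1+\sqrt2)^2<6$.

By (7) again, $|y_s-x_s\cdot v_{s-1}|\le|\epsilon_s|+\sqrt{6(G_s-G_{s-1})}$. The sum of squares is therefore at most $\bigl(1+\sqrt{6(G_t-1)}\bigr)^2\le7G_t$. ∎

*Proof of the upper bound in (1).* We may take $L=\infty$. Since $v_0=0$,
$$v_t^\top A_tv_t=\sum_{s\le t}y_s\,(x_s\cdot v_t)\le\sqrt{D_t(0,t)}\,\sqrt{v_t^\top A_tv_t}.$$
Thus $v_t^\top A_tv_t\le6G_t\le6\det A_t$. At the end of generation $n$ we have $A_t\preceq nI$, so
$$\|z_n\|^2\le\frac{6\det A_t}{\lambda_{\min}(A_t)}\le6\,n^{d-1}.\qquad∎$$

For finite lag, each eigenvalue's contribution to $G_t$ is capped.

**Lemma 6 (capped determinant).** *If $L$ is finite, then*
$$G_t\le e^d\,\frac{(L+1)^d\det A_t}{\det(A_t+LI)}\le e^d(L+1)^{d-1}\min\{L+1,\ \lambda_{\min}(A_t)\}.$$

*Proof.* By Sherman–Morrison, $P_{s-1}-P_s=P_{s-1}x_sx_s^\top P_{s-1}/(1+h_s)$. Hence
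$$1+g_s=(1+h_s)\bigl(1-\operatorname{tr}[A_{b_s}(P_{s-1}-P_s)]\bigr).$$
Taking logarithms and summing gives
$$\ln G_t\le\ln\det A_t-\sum_{s\le t}\operatorname{tr}[A_{b_s}(P_{s-1}-P_s)].\tag{8}$$

For $1\le r\le t$, let $k(r)$ be the largest $s\le t$ with $b_s<r$. Using $A_{b_s}\succeq\sum_{r\le b_s}x_rx_r^\top$ and exchanging sums, the sum in (8) is at least
$$\sum_{r\le t}x_r^\top(P_{k(r)}-P_t)x_r.$$
By (6), $A_{k(r)}\preceq A_{r-1}+LI$. Therefore
$$x_r^\top P_{k(r)}x_r\ge x_r^\top(A_{r-1}+LI)^{-1}x_r\ge\ln\frac{\det(A_r+LI)}{\det(A_{r-1}+LI)}.$$
These terms telescope, and $\sum_{r\le t}x_r^\top P_tx_r\le d$. Substituting in (8) proves the first inequality.

For the second, every eigenvalue $\lambda\ge1$ of $A_t$ satisfies $(L+1)\lambda/(\lambda+L)\le\min\{L+1,\lambda\}$. ∎

*Proof of (2).* Fix a unit vector $u$. Put $p_t=u^\top P_tu$ and $K=e^d(L+1)^{d-1}$. The sequence $p_t$ is nonincreasing, with $p_0=1$. Since $x_tx_t^\top\preceq I\preceq A_{t-1}$, we have $p_t\ge p_{t-1}/2$. Lemma 6 gives
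$$G_t\le K\min\{L+1,\ 1/p_t\}.$$
The least squares update and Sherman–Morrison give
$$u\cdot(v_t-v_{t-1})=(u^\top P_tx_t)(y_t-x_t\cdot v_{t-1}),\qquad(u^\top P_tx_t)^2\le p_{t-1}-p_t.$$

Let $m=\lceil\log_2(L+1)\rceil$. For $0\le k<m$, group together the rows with $2^{-k-1}<p_{t-1}\le2^{-k}$. Within this group, the differences $p_{t-1}-p_t$ sum to at most $2^{-k}$. The last row has $p_t>2^{-k-2}$, so by Lemma 5 the squared residuals sum to at most $7K\cdot2^{k+2}$. By Cauchy–Schwarz, the group changes $u\cdot v_t$ by at most $\sqrt{28K}$.

The remaining rows have $p_{t-1}\le2^{-m}$. Together they change $u\cdot v_t$ by at most $\sqrt{2^{-m}\cdot7K(L+1)}\le\sqrt{7K}$.

Thus $(u\cdot z_n)^2\le28K(m+1)^2$ for every unit $u$ and every response. This proves (2). ∎

### B.5 Proof of Theorem 3

**Upper bound.** Let $\Pi_m$ be the diagonal $0/1$ matrix marking the rows of generation $m$ that are labeled by model $m-2$. The vectors $r_m$ of Appendix B.1 satisfy $r_2=E_2$ and
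$$r_m=E_m-\Pi_mX_mS_{m-1}^{-1}X_{m-1}^\top r_{m-1}\qquad(m\ge3).\tag{9}$$
For $m\ge3$, the growth condition gives
$$\|X_mS_{m-1}^{-1/2}\|_{\rm op}^2\le q-1,\qquad\|S_{m-1}^{-1/2}X_{m-1}^\top\|_{\rm op}^2\le1-1/q.$$
Hence $\|r_m\|\le\|E_m\|+\kappa\|r_{m-1}\|$. For a unit input, Young's convolution inequality yields
$$\Bigl(\sum_{m=2}^n\|r_m\|^2\Bigr)^{1/2}\le\sum_{k=0}^{n-2}\kappa^k.$$
Now apply (4). Note that $\kappa<1$ exactly when $q<(3+\sqrt5)/2$.

**Lower bound.** We describe batches with one or two rows. Replacing a row $x$ by $N$ copies of $x/\sqrt N$ leaves the law of the fitted models unchanged, so the rows can also be made short and numerous.

Start from any admissible schedule through generation $m-1$ with $S_{m-1}$ diagonal, and let $n>m$. In each generation $k=m,\dots,n-1$, use the single row $\sqrt{(q-1)(S_{k-1})_{11}}\;e_1$. Its labeler is $m-1$ when $k=m$, and $k-2$ otherwise.

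For inputs supported on these generations, we have $r_m=E_m$, and (9) reads $r_k=E_k-\kappa r_{k-1}$ for $m<k<n$. A suitable unit input therefore gives
$$r_{n-1}^2=\sum_{k=0}^{n-1-m}\kappa^{2k}.$$
Writing $S_{n-1}=\operatorname{diag}(s_1,\dots,s_d)$, we have $z_{n-1}-z_{n-2}=\sqrt{(1-1/q)/s_1}\;r_{n-1}e_1$.

In generation $n$, use the two rows
$$x_\pm=\sqrt{(q-1)/2}\,\bigl(\sqrt{s_1}\,e_1\pm\sqrt{s_d}\,e_d\bigr).$$
Let model $n-2$ label $x_+$ and model $n-1$ label $x_-$. The Gram matrix stays diagonal, and its entries $s_1$ and $s_d$ are multiplied by $q$. Since $z_{n-1}[d]=0$, equation (3) gives
$$z_n[d]^2=\frac{(1-1/q)^3}{4s_d}\sum_{k=0}^{n-1-m}\kappa^{2k}.\tag{10}$$
Taking $m=2$, so that $s_d=1$, proves the stated lower bound.

If $\kappa\ge1$, the right side of (10) tends to infinity with $n$, because $s_d=(S_{m-1})_{dd}$ does not depend on $n$. Concatenate such stages, making the $k$th long enough that $z_n[d]^2/d\ge k$ at its end. A stage starting at $m$ uses only labelers at least $m-1$, so the responses from earlier stages freeze. Hence $R_n\to\infty$. ∎
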